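\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\dN}{d_{\mathrm N}}
\newcommand{\dDS}{d_{\mathrm{DS}}}
\newcommand{\Lstar}{L^\star}
\newcommand{\Cover}{\mathsf{Cover}}
\newcommand{\Menu}{\mathsf{Menu}}
\DeclareMathOperator{\DS}{DS}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
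\newtheorem{remark}[theorem]{Remark}

\title{Optimistic Multiclass Rates by Covering Twice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Han, Jiang and Gao proved that a class of Natarajan dimension $\dN$ and
Daniely--Shalev-Shwartz dimension $\dDS$ can be learned with excess risk
$\widetilde O(\sqrt{\Lstar\dN/n}+\dDS/n)$, where $\Lstar$ is the best risk
in the class. We give a short proof from first principles, with the same
logarithms and confidence terms. Applying one covering lemma twice produces
a finite class of log-cardinality $\widetilde O(\dN)$ whose best member has
risk at most $\Lstar+\widetilde O(\dDS/n)$. Empirical risk minimization over
that class finishes the proof. No relative compression theorem or
menu-dependent loss is needed, and the learner is deterministic. A separate
refinement removes the logarithms from the $\dDS/n$ term.
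\end{abstract}

\section{Introduction}

A risk bound is \emph{optimistic} if it improves as the best risk $\Lstar$
in the class decreases. The basic example is a finite class $\cF$, where
empirical risk minimization (ERM) on $n$ observations has excess risk
\begin{equation}\label{eq:finite}
 O\left(\sqrt{\frac{\Lstar\log(|\cF|/\delta)}{n}}
 +\frac{\log(|\cF|/\delta)}{n}\right)
\end{equation}
with probability $1-\delta$. For binary classes, a suitable learner achieves
this with the VC dimension in place of $\log|\cF|$ \cite{MQZ26}. With many
labels the two terms involve different dimensions. The main theorem of Li,
Han, Jiang and Gao \cite[Theorem~3.1]{LHJG26} gives excess risk
\begin{equation}\label{eq:rate}
 \widetilde O\left(\sqrt{\frac{\Lstar\dN}{n}}+\frac{\dDS}{n}\right)
\end{equation}
regardless of the number of labels, and they show that this is optimal up to
logarithms. Their proof imports the cover--menu--compression reduction of
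Cohen et al.\ \cite{CEH26} and the realizable bound of Pabbaraju
\cite{Pab26}, and adds a relative compression theorem for the last stage.

\paragraph{Why one cover is not enough.}
A realizable learner yields a finite cover of the class, of log-cardinality
$\widetilde O(\dDS)$. Applying \eqref{eq:finite} to it puts $\dDS$ under the
square root, and $\dDS$ can be arbitrarily larger than $\dN$ \cite{BCD22}.
The idea of \cite{CEH26} is to use this cover only to learn a \emph{menu}, a
short list of labels at each point. Both \cite{CEH26} and \cite{LHJG26} then
treat prediction within the menu as a new agnostic problem, with its own
loss, compression scheme and generalization bound.

\paragraph{The result.}
We prove \eqref{eq:rate}, in the full form of \cite{LHJG26}, by reducing it
to \eqref{eq:finite}. Erase every prediction that falls outside the menu.
The resulting partial class has DS dimension $O(\dN\log n)$, so the covering
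lemma already used for the original class now gives a cover of
log-cardinality $\widetilde O(\dN)$. We run ERM on this second cover.
Table~\ref{tab:compare} compares the two proofs.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs. Everything in the last column is
proved below.}
\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
Task & In \cite{LHJG26} & Here\\
\midrule
Realizable input & optimal PAC bound (imported) & leave-one-out count\\
Cover of the class & compression cover (imported) & covering lemma\\
Menu & randomized multiplicative weights (imported) & deterministic doubling\\
Inside the menu & compressor for a menu loss (imported) & covering lemma again\\
Dependence on $\Lstar$ & relative compression theorem & ERM on a finite class\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{What is inherited.}
The plan of covering only a comparator's correct predictions, first by a
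finite family and then by a menu, is from \cite{CEH26}. So is the idea of
rewarding classifiers only on examples that the menu misses. The covering
lemma is their cover, stated for partial classes \cite{AHHM21}; it combines
boosting \cite{Fre95,DMY16} with the classical compression bound
\cite{FW95}. Following a cover by ERM on fresh data is the reduction of
\cite{HKLM22}. The leave-one-out rule is the one-inclusion predictor
\cite{HLW94,DS14}, analyzed by the basis count of \cite{Pab26} and the
spanning lemma of \cite{HMMS26}. We prove the latter through marginals, as
does \cite{Li26}. That a menu of width $p$ reduces the complexity to
$O(\dN\log p)$ is also known \cite{DS14,BCD22}.

\paragraph{What is new.}
The first simplification is the second cover, which replaces the whole last
stage of \cite{LHJG26}. The second is the menu rule. We keep all labels of
large weight instead of sampling classifiers, so that the total weight grows
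by at most a factor $e$. Markov's inequality then takes the place of a
regret analysis. The update is the promotion step of Winnow \cite{Lit88}; a
similar rule is used for apple tasting in \cite{CM24}.

\paragraph{Extension to a sharper DS term.}
The menu rule can also be run without a first cover. This takes a little
more work and improves the term $\dDS\log^2(en)/n$ to $\dDS/n$
(Theorem~\ref{thm:sharp}). It answers the DS part of the first open question
in \cite{LHJG26}.

\paragraph{Further related work.}
The three-stage reduction of \cite{CEH26} has been carried to list learning
\cite{Pab26}, transductive learning \cite{Dew26}, and online classification
with a preview \cite{LS26}. For binary partial classes, \cite{Zou26} obtains
the worst-case agnostic rate without logarithms.

\paragraph{Scope.}
We prove the guarantee of \cite[Theorem~3.1]{LHJG26} under the same
hypotheses, for a different learner. Like theirs, it may be computationally
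inefficient. We do not revisit their lower bounds.

\paragraph{Organization.}
Section~\ref{sec:setting} sets up the argument and Section~\ref{sec:upper}
carries it out. Appendix~\ref{app} proves two known lemmas, so that no
external result is used. Section~\ref{sec:sharp} is not needed for the main
theorem, and Section~\ref{sec:discussion} discusses what remains open.

\section{Setting and plan of the proof}\label{sec:setting}

\paragraph{Notation.}
We write $[m]=\{1,\dots,m\}$ and use natural logarithms. Observations are
drawn iid from an arbitrary distribution $\cD$ on $\cZ=\cX\times[K]$.

\subsection{Classifiers as sets, and the two dimensions}

We identify a classifier $f:\cX\to[K]$ with its graph in $\cZ$. Thus
$z\in f$ means that $f$ is correct on $z$, the risk is $L(f)=1-\cD(f)$, and
\begin{equation}\label{eq:risk}
 L(f)\le L(h)+\cD(h\setminus f).
\end{equation}
For the class $\cH\subseteq[K]^\cX$ to be learned, put
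$\Lstar=\inf_{h\in\cH}L(h)$. A \emph{partial classifier} is a subset of a
classifier. A \emph{$p$-menu} is a subset of $\cZ$ with at most $p$ labels
over each $x\in\cX$.

\begin{assumption}[Measurability]\label{asm}
As in \cite[Assumption~2.1]{LHJG26}, $K$ is finite and, with ties broken by
fixed rules, all sets and maps under consideration are jointly measurable.
\end{assumption}

The \emph{trace} of a class $\cG$ of partial classifiers on a finite set
$U\subseteq\cX$ is the set $\cG|_U$ of labelings $v\in[K]^U$ whose graph
lies in a member of $\cG$. Two vectors are \emph{$i$-neighbors} if they
differ in coordinate $i$ and nowhere else.

\begin{definition}[Dimensions \cite{Nat89,DS14}]
A \emph{pseudo-cube} is a nonempty $V\subseteq[K]^U$ in which every vector
has an $i$-neighbor for every $i\in U$. We write $\DS(\cG)$ for the largest
$|U|$ such that $\cG|_U$ contains a pseudo-cube, and $\dDS=\DS(\cH)$. The
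Natarajan dimension $\dN$ is the largest $|U|$ such that $\cH|_U$ contains a
product of two-element sets.
\end{definition}

\subsection{The menu as a change of class}

For a menu $\mu$, let $\cH_\mu=\{h\cap\mu:h\in\cH\}$. The next lemma is the
only place where the definition of $\dN$ is used. The count in its proof is
Natarajan's lemma \cite{Nat89}.

\begin{lemma}[Dimension inside a menu]\label{lem:dim}
If $\mu$ is a $p$-menu with $p\ge1$, then $\DS(\cH_\mu)\le7\dN\log p$.
\end{lemma}

\begin{proof}
The \emph{slices} of $V\subseteq[K]^k$ are the nonempty sets
$\{v:(a,v)\in V\}$, indexed by labels $a$. A pseudo-cube with $k\ge1$ has at
least two slices, each a pseudo-cube, so it has at least $2^k$ elements.

A \emph{box} of $V$ is a set $I\subseteq[k]$, possibly empty, together with
a product of two-element sets contained in the projection of $V$ to $I$.
Every nonempty $V$ has at least $|V|$ boxes. This is clear for $k=0$ and
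follows in general by induction: a box shared by exactly $j\ge1$ slices
gives $1+\binom j2\ge j$ boxes of $V$, namely itself and its product with
each pair of the $j$ labels.

If $V$ is a pseudo-cube in a trace of $\cH_\mu$, then its boxes have
$|I|\le\dN$ and each coordinate takes at most $p$ values. Hence
\[
 2^k\le|V|\le\sum_{i\le\dN}\binom ki\Bigl(\frac{p^2}2\Bigr)^i
 \le p^{2\dN}\Bigl(\frac32\Bigr)^k .
\]
The claim follows since $2/\log(4/3)<7$.
\end{proof}

\subsection{Three inclusions and one comparison}

Fix $h\in\cH$. Three independent blocks of data produce, in turn, a cover
$\cF_1$ of $\cH$, a menu $\mu$, and a cover $\cF_2$ of $\cH_\mu$. For
suitable $f_1\in\cF_1$ and $f_2\in\cF_2$, the inclusions $h\subseteq f_1$,
$f_1\subseteq\mu$ and $h\cap\mu\subseteq f_2$ will hold up to sets of mass
$\widetilde O(\dDS/n)$. The same is then true of $h\subseteq f_2$, because
\begin{equation}\label{eq:chain}
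 h\setminus f_2\ \subseteq\
 (h\setminus f_1)\cup(f_1\setminus\mu)\cup\bigl((h\cap\mu)\setminus f_2\bigr).
\end{equation}
A fourth block compares the members of $\cF_2$ under the zero--one loss.

\section{The upper bound and its modules}\label{sec:upper}

\begin{theorem}[Optimistic multiclass rate \cite{LHJG26}]\label{thm:main}
Let $\cH\subseteq[K]^\cX$ have $1\le\dN\le\dDS<\infty$, and let
Assumption~\ref{asm} hold. There is a deterministic learner, using neither
$\Lstar$ nor $\delta$, such that for all $\cD$, $n\ge1$ and
$\delta\in(0,1)$, its output $\widehat f$ on $n$ observations satisfies
\begin{equation}\label{eq:main}
 L(\widehat f)\le\Lstar+C\left(
 \sqrt{\frac{\Lstar(\dN\log^3(en)+\log\frac1\delta)}{n}}
 +\frac{\dN\log^3(en)+\dDS\log^2(en)+\log\frac1\delta}{n}\right)
\end{equation}
with probability at least $1-\delta$. Here $C$ is a universal constant.
\end{theorem}

Explicit constants appear in \eqref{eq:explicit}.

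\subsection{The learner}

The routines $\Cover$ and $\Menu$ are defined in the next two subsections.

\begin{algorithm}[H]
\caption{Covering twice, for $n\ge4$}\label{alg}
\begin{algorithmic}[1]
\State Take disjoint blocks $S_1,\dots,S_4$ of $m=\lfloor n/4\rfloor$
observations each.
\State $\cF_1\gets\Cover(\cH,\dDS,S_1)$.
\State $\mu\gets\Menu(\cF_1,S_2)$.
\State $\cF_2\gets\Cover(\cH_\mu,\lfloor14\dN\log(em)\rfloor,S_3)$.
\State \Return a member $\widehat f$ of $\cF_2$ with the fewest errors on
$S_4$.
\end{algorithmic}
\end{algorithm}

The analysis uses two known facts, both proved in Appendix~\ref{app}.

\begin{lemma}[Leave-one-out rule \cite{HMMS26,Pab26}]\label{lem:loo}
Let $\cG$ be a class of partial classifiers with $\DS(\cG)\le d$. There is a
rule assigning a classifier $A(T)$ to each finite $T\subseteq\cZ$ with the
following property. If $z_1,\dots,z_k$, not necessarily distinct, lie in one
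member of $\cG$, then $z_i\notin A(\{z_j:j\ne i\})$ for at most $2d$
indices~$i$.
\end{lemma}

\begin{lemma}[ERM on a finite class]\label{lem:erm}
Fix a finite family $\cF$ of subsets of $\cZ$, a member $f$, and $u>0$. Let
$\widehat f\in\cF$ contain the most of $m$ iid observations. Writing
$L(\cdot)=1-\cD(\cdot)$, we have, with probability at least $1-e^{-u}$,
\[
 \sqrt{L(\widehat f)}\le\sqrt{L(f)}+\sqrt{\frac{\log|\cF|+u}{m}} .
\]
\end{lemma}

\subsection{The module that is used twice}

Let $d\ge1$ be an integer with $\DS(\cG)\le d$, let $A$ be the rule of
Lemma~\ref{lem:loo}, and let $S=(z_1,\dots,z_m)$. Put $k=8d$ and
$J=\lceil9\log(em)\rceil$. Each $\tau\in[m]^k$ gives a classifier
$A_\tau=A(\{z_{\tau_1},\dots,z_{\tau_k}\})$. Define $\Cover(\cG,d,S)$ to be
the family of all plurality votes of $J$ such classifiers, with repetition
allowed.

\begin{lemma}[Covering]\label{lem:cover}
Let $B=80d\log^2(em)$ and $\cF=\Cover(\cG,d,S)$. Then $\log|\cF|\le B$. For
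each $g\in\cG$ and $u>0$, with probability at least $1-e^{-u}$ over
$S\sim\cD^m$, some $f\in\cF$ has $\cD(g\setminus f)\le(B+u)/m$.
\end{lemma}

\begin{proof}
A vote is specified by $kJ$ indices, and $kJ\log(em)\le B$. This gives the
size bound.

We claim that some vote is correct on all observations indexed by
$P=\{t:z_t\in g\}$. We may assume $P\ne\emptyset$. Given any distribution on
$P$, draw $t_0,\dots,t_k$ from it independently. By Lemma~\ref{lem:loo} and
symmetry, $A_{(t_1,\dots,t_k)}$ errs on $z_{t_0}$ with probability at most
$2d/(k+1)<1/4$. So for any weights on $P$, some $A_\tau$ errs on at most a
quarter of the weight. Start with unit weights, and $J$ times choose such an
$A_\tau$ and double the weights of its errors. The final total weight is at
most $m(5/4)^J<2^{J/2}$. Each index was therefore doubled fewer than $J/2$
times, which proves the claim.

Let $\eps=(B+u)/m$, which we may assume is below $1$. Fix $kJ$ indices and
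condition on the observations they name. This fixes their vote $f$ and
leaves at least $m-kJ$ iid observations. The probability that
$\cD(g\setminus f)>\eps$ while no observation lies in $g\setminus f$ is thus
at most $e^{-\eps(m-kJ)}\le e^{kJ-B-u}$. Summing over the $m^{kJ}$ choices
gives at most $e^{-u}$. Outside these events, the vote from the claim has
$\cD(g\setminus f)\le\eps$.
\end{proof}

\subsection{The module that reduces the labels}

Give each member of a finite nonempty family $\cF$ of classifiers weight
$1$, and process $S=(z_1,\dots,z_m)$ in order. At the start of round $t$,
let $\mu_t$ be the set of $z\in\cZ$ such that the classifiers containing $z$
carry at least a fraction $1/m$ of the total weight. If $z_t\notin\mu_t$,
double the weight of every classifier containing $z_t$. Define
$\Menu(\cF,S)=\mu_1\cup\dots\cup\mu_m$.

\begin{lemma}[Menu]\label{lem:menu}
The set $\mu=\Menu(\cF,S)$ is an $m^2$-menu. For each $f\in\cF$ and $u>0$,
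with probability at least $1-e^{-u}$ over $S\sim\cD^m$,
$\cD(f\setminus\mu)\le2(\log|\cF|+1+u)/m$.
\end{lemma}

\begin{proof}
Different labels at one point are supported by disjoint sets of classifiers,
so each $\mu_t$ is an $m$-menu. A round doubles less than a fraction $1/m$
of the weight, so the total never exceeds $(1+1/m)^m|\cF|\le e|\cF|$.

Let $R_t=f\setminus\mu_t$ and $M=|\{t:z_t\in R_t\}|$. The final weight of
$f$ is $2^M$, so $2^M\le e|\cF|$. The set $R_t$ is determined by
$z_1,\dots,z_{t-1}$. Given these, $2^{-\mathbf 1\{z_t\in R_t\}}$ has mean
$1-\cD(R_t)/2\le e^{-\cD(R_t)/2}$. Iterating,
\begin{equation}\label{eq:mart}
 \E\Bigl[2^{-M}\exp\Bigl(\frac12\sum_t\cD(R_t)\Bigr)\Bigr]\le1 .
\end{equation}
Every $R_t$ contains $f\setminus\mu$, so
$\E\exp(\frac m2\cD(f\setminus\mu))\le e|\cF|$. Apply Markov's inequality.
\end{proof}

\subsection{Assembling the blocks}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
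For $n\le3$ any output satisfies \eqref{eq:main} once $C\ge3$. Otherwise run
Algorithm~\ref{alg}, and put
\[
 B_1=80\dDS\log^2(em),\qquad B_2=1120\dN\log^3(em),\qquad u=\log(4/\delta).
\]
Since $\mu$ is an $m^2$-menu, Lemma~\ref{lem:dim} gives
$\DS(\cH_\mu)\le14\dN\log m$. The second call to $\Cover$ is therefore
valid, and $\log|\cF_i|\le B_i$ for $i=1,2$.

Fix $h\in\cH$. For the analysis only, let $f_1\in\cF_1$ minimize
$\cD(h\setminus f_1)$, and let $f_2\in\cF_2$ minimize
$\cD((h\cap\mu)\setminus f_2)$. Apply Lemma~\ref{lem:cover} to $h$ on $S_1$,
Lemma~\ref{lem:menu} to $f_1$ on $S_2$, and Lemma~\ref{lem:cover} to
$h\cap\mu$ on $S_3$. Each application is conditional on the earlier blocks,
which fix both the class and its member. By \eqref{eq:chain}, with
probability at least $1-3e^{-u}$,
\begin{equation}\label{eq:approx}
 \cD(h\setminus f_2)\le\frac{3B_1+B_2+4u+2}{m}.
\end{equation}

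Now take $h$ with $L(h)\le\Lstar+1/m$, and set $\eps=(3B_1+B_2+4u+3)/m$ and
$\gamma=(B_2+u)/m\le\eps$. By \eqref{eq:risk}, inequality \eqref{eq:approx}
gives $L(f_2)\le\Lstar+\eps$. Apply Lemma~\ref{lem:erm} to $f_2$ on $S_4$,
conditionally on the other blocks. With probability at least
$1-4e^{-u}=1-\delta$,
\begin{equation}\label{eq:explicit}
 L(\widehat f)\le\bigl(\sqrt{\Lstar+\eps}+\sqrt\gamma\bigr)^2
 \le\Lstar+2\sqrt{\Lstar\gamma}+4\eps .
\end{equation}
Since $n/7\le m\le n$, this implies \eqref{eq:main}.
\end{proof}

\begin{remark}[Lists]
The list bound \cite[Theorem~5.1]{LHJG26} follows by running the last step
over unions of $r$ members of $\cF_2$. Apply \eqref{eq:approx}, with
$u+\log r$ in place of $u$, to each hypothesis in a nearly optimal
$r$-tuple. Then \eqref{eq:explicit} holds with $\Lstar$ replaced by the
infimum of $L(h^1\cup\dots\cup h^r)$ over $\cH^r$, with
$\gamma=(rB_2+u)/m$ and $\eps=r(3B_1+B_2+4u+4\log r+3)/m$.
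\end{remark}

\section{Extension: a DS term without logarithms}\label{sec:sharp}

The factor $\log^2(en)$ on $\dDS$ comes from the first cover. We can avoid
that cover by letting the menu rule weigh runs of the leave-one-out rule
directly.

\begin{theorem}[Sharper DS term]\label{thm:sharp}
Theorem~\ref{thm:main} remains true with $\dDS$ in place of
$\dDS\log^2(en)$.
\end{theorem}

By \cite[Theorem~4.1]{LHJG26}, a term of order $\dDS/n$ is necessary even
for classes of Natarajan dimension at most two. The proof below uses experts
indexed by sets of rounds, as in \cite{HMR23}, and reveals the sample
backwards, as in \cite{ACSZ23}.

\begin{lemma}[Contraction]\label{lem:contract}
Let $m\ge2$ and $1\le b\le m$. There is a deterministic rule that builds a
$bm^{13}$-menu $\nu$ from $b$ iid observations, such that for each fixed
$g\subseteq h\in\cH$ and $u>0$, with probability at least $1-e^{-u}$,
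\[
 \cD(g\setminus\nu)\le\frac{\cD(g)}4+\frac{14\dDS+4u}{b}.
\]
\end{lemma}

\begin{proof}
Write $d=\dDS$ and let $A$ be the rule of Lemma~\ref{lem:loo} for $\cH$.
Each $I\subseteq[b]$ is an expert with initial weight $m^{-|I|}$, which in
round $t$ uses the classifier $A(\{z_s:s\in I,\ s<t\})$. Let $\nu_t$ be the
set of examples on which at least a fraction $m^{-13}$ of the weight is
correct at the start of round $t$. If $z_t\notin\nu_t$, \emph{promote} each
expert that is correct on $z_t$ by multiplying its weight by $m^{12}$. Put
$\nu=\bigcup_t\nu_t$, a $bm^{13}$-menu. The total weight starts at
$(1+1/m)^b\le e$ and grows by a factor of at most $1+1/m$ per round, so it
never exceeds $e^2$. Every expert $I$ is therefore promoted at most
$|I|/12+1$ times.

Now take $I=\{t:z_t\in g\}$. Let $N$ count the rounds in $I$ where this
expert errs, and let $M=|\{t:z_t\in g\setminus\nu_t\}|$. In each round
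counted by $M$ the expert errs or is promoted, so $M\le N+|I|/12+1$.

Given $I$, the observations indexed by $I$ are exchangeable. Condition on
the multiset of the first $j$ of them and on all the later ones. This
determines the errors on the later ones. The $j$th is uniform in the
multiset, so by Lemma~\ref{lem:loo} it is an error with probability at most
$2d/j$. Hence
\[
 \E[2^N\mid I]\le\prod_{j=1}^{|I|}\Bigl(1+\frac{2d}j\Bigr)
 =\binom{|I|+2d}{2d}\le e^{6d}\,2^{|I|/12}.
\]
The last step uses $\binom{|I|+2d}{2d}\theta^{2d}(1-\theta)^{|I|}\le1$ with
$\theta=1-2^{-1/12}>e^{-3}$. Since $|I|$ is binomial with mean $b\cD(g)$ and
$2^{1/6}<9/8$,
\[
 \E\,2^M\le2e^{6d}\,\E\,2^{|I|/6}\le e^{7d+b\cD(g)/8}.
\]
Inequality \eqref{eq:mart} also holds for $R_t=g\setminus\nu_t$, which is
determined by the earlier rounds. With Cauchy--Schwarz it gives
$\E\,e^{b\cD(g\setminus\nu)/4}\le(\E\,2^M)^{1/2}\le e^{7d/2+b\cD(g)/16}$.
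Apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We may assume $m=\lfloor n/4\rfloor\ge2$. Choose the integer $q$ with
$m/4<2^q\le m/2$. Cut disjoint pieces of sizes $1,2,\dots,2^q$ from $S_1$,
and let $\nu^0,\dots,\nu^q$ be their menus from Lemma~\ref{lem:contract}.
Their union $\mu$ is an $m^{14}$-menu.

Fix $h\in\cH$, and put $g_0=h$ and $g_{j+1}=g_j\setminus\nu^j$. Apply the
lemma to $g_j$ on piece $j$, conditionally on the earlier pieces, with
$u+1+q-j$ in place of $u$. The failure probabilities sum to less than
$e^{-u}$. If no failure occurs, then
\[
 \cD(h\setminus\mu)\le4^{-q-1}
 +\sum_{i=0}^q4^{-i}\,\frac{14\dDS+4(u+1+i)}{2^{q-i}}
 \le\frac{4(28\dDS+8u+17)}m .
\]
Run the last two lines of Algorithm~\ref{alg} with this menu and with $98$
in place of $14$, as Lemma~\ref{lem:dim} requires. This multiplies $B_2$ by
$7$. In the proof of Theorem~\ref{thm:main}, replace the first two sets on
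the right of \eqref{eq:chain} by $h\setminus\mu$. We obtain
\eqref{eq:explicit} with $\gamma=(7B_2+u)/m$ and
$\eps=(112\dDS+7B_2+33u+69)/m$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Where the noise enters.}
Inequality \eqref{eq:approx} holds for each $h\in\cH$ whatever its risk, so
the first three blocks do not depend on $\Lstar$ even in the analysis. The
DS dimension affects only how well $\cF_2$ approximates $\cH$, while the
Natarajan dimension bounds its size. The optimistic form of the rate comes
entirely from Lemma~\ref{lem:erm}.

\paragraph{Limitations and an open question.}
Three logarithms remain on $\dN$. They come from the width of the menu, the
number of voters, and the cost of naming an index. Can they be removed as
well? After Theorem~\ref{thm:sharp}, it would suffice to learn $\cH_\mu$
with excess risk $O(\sqrt{\Lstar\dN/n}+\dDS/n)$. The binary results of
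\cite{MQZ26,Zou26} are natural starting points.

\appendix
\section{Proofs of the two known lemmas}\label{app}

\subsection{The leave-one-out rule}

\begin{proof}[Proof of Lemma~\ref{lem:loo}]
Let $V$ be a nonempty subset of a trace $\cG|_U$.

\emph{Spanning.} The indicators $v\mapsto\mathbf 1\{v|_I=a\}$, with
$I\subseteq U$, $|I|\le d$ and $a\in[K]^I$, span $\mathbb R^V$. Otherwise
some $\phi\ne0$ is orthogonal to all of them. Its marginals
$\phi_I(a)=\sum_{v\in V:\,v|_I=a}\phi(v)$ then vanish for $|I|\le d$, but
not for $I=U$. Choose a minimal $I$ with $\phi_I\ne0$. For each $i\in I$,
the function $\phi_I$ sums to zero when only coordinate $i$ varies, so every
point of its support has an $i$-neighbor in the support. The support is thus
a pseudo-cube in $\cG|_I$ with $|I|>d$, a contradiction.

\emph{Counting neighbors.} Choose a basis of $\mathbb R^V$ from these
indicators, each with its set $I$. Let $n_i$ be the number of vectors in $V$
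with an $i$-neighbor in $V$. Deleting coordinate $i$ leaves at most
$|V|-n_i/2$ distinct vectors, and the basis elements with $i\notin I$ are
linearly independent functions of those vectors. So at least $n_i/2$ basis
elements have $i\in I$. Summing gives $\sum_in_i\le2d|V|$. Hence some
$v\in V$ has neighbors in at most $2d$ directions.

\emph{The rule.} By repeatedly removing such a vector, order each trace
$\cG|_U$ so that every vector has later neighbors in at most $2d$
directions. Given $T$ and $x$, let $U$ consist of $x$ and the instances in
$T$. Set $A(T)(x)=v(x)$ for the last $v\in\cG|_U$ that agrees with $T$, or
$A(T)(x)=1$ if there is none.

If the examples $z_i=(x_i,y_i)$ lie in one member of $\cG$, all $k$
leave-one-out predictions use $U=\{x_1,\dots,x_k\}$, and the true labeling
belongs to $\cG|_U$. An error at index $i$ means that $x_i$ occurs only once
and that the true labeling has a later $x_i$-neighbor. This happens for at
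most $2d$ indices.
\end{proof}

\subsection{ERM on a finite class}

\begin{proof}[Proof of Lemma~\ref{lem:erm}]
Put $\gamma=(\log|\cF|+u)/m$, and consider $f'\in\cF$ with
$\sqrt{L(f')}-\sqrt{L(f)}>\sqrt\gamma$. Let $a=\cD(f\setminus f')$,
$b=\cD(f'\setminus f)$ and $c=1-\cD(f\cup f')$. Then $L(f')=a+c$ and
$L(f)=b+c$, so $a>b$ and, by concavity, $\sqrt a-\sqrt b>\sqrt\gamma$.

Let $N$ and $N'$ count the observations in $f\setminus f'$ and
$f'\setminus f$. The set $f'$ can be selected only if $N\le N'$. For
$0<\lambda\le1$, this has probability at most
\[
 \E\,\lambda^{N-N'}=(1-a-b+\lambda a+b/\lambda)^m .
\]
Letting $\lambda\to\sqrt{b/a}$ gives the bound
$(1-(\sqrt a-\sqrt b)^2)^m\le e^{-m\gamma}=e^{-u}/|\cF|$. Sum over $f'$.
\end{proof}

\end{document}
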